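# Lighter Proofs for Light RUMs

Claude

*Autonomous unpublished manuscript*

## Abstract

A *Random Utility Model* (RUM) describes a user who draws a random ranking of $n$ items and, when offered a set of items, takes the best one. Chierichetti, Kumar, and Tomkins (2021) showed that $O(n^2\log n)$ bits suffice to approximate the choice probabilities of any RUM, and that $\Omega(n^2)$ bits are necessary.

We give a simpler proof of this theorem. The lower bound, which is the harder half, becomes one application of Hoeffding's inequality, with no family of pairwise distant RUMs to construct. Its constant also improves.

The companion lower bound for mixtures of multinomial logits follows from a few lines of linear algebra. This proof removes a logarithmic loss, and shows that the number of components needed is $\Theta(n)$.

## 1. Introduction

Random utility models are a standard way of describing a choice among finitely many options. A RUM on $n$ items specifies a winner distribution for each of exponentially many slates, so one would like to know how much space it takes to store all of these distributions approximately.

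Chierichetti, Kumar, and Tomkins (2021), henceforth CKT, answered this question up to a logarithmic factor. Measure the error by the total variation distance on the worst slate. Their main theorem has two parts:

1. For $0<\epsilon<1$, every RUM can be stored with error $\epsilon$ in $O(\epsilon^{-2}n^2\log n)$ bits (their Theorem 1 and Corollary 2).
2. For $0<\alpha\le 1/2$, every data structure with error $\frac{1-\alpha}{4}$ needs at least $\frac{\alpha^3}{6}n^2-1$ bits (their Corollary 7).

They also quantified the result of McFadden & Train (2000) that mixtures of multinomial logits (MNLs) approximate all RUMs: for small constant error, $O(n)$ components suffice and $\Omega(n/\log n)$ are necessary.

The first part is a short sampling argument. The second is proved by *packing*. One samples two RUMs, bounds the probability that they are close on one slate, and multiplies over slates. A union bound over pairs then gives $2^{\Omega(n^2)}$ mutually distant RUMs, and the triangle inequality shows that these need distinct representations. The recent elementary proof of Chierichetti et al. (2026), which handles error $0.05$ in the $\ell_\infty$ norm, follows the same plan.

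**Our Results.** We prove both parts at full strength, without a packing. We fix one state of the data structure and ask how many of CKT's hard instances it can serve. Once the state is fixed, its answers are constants, and its error on a random instance is bounded below by a sum of about $n^2/4$ independent terms. Hoeffding's inequality, which the upper bound needs anyway, finishes the proof. The resulting bound is $\frac{\alpha^2}{7}n^2-1$ bits. The argument also avoids a factor-of-two slip in the published proof, which we describe in Section 4.

For MNL mixtures, CKT develop a scheme for rounding MNL weights and combine it with the bit lower bound. We need neither step. An MNL fixes the proportions in which any given items win, so on those items a mixture of $t$ MNLs is confined to a subspace of dimension $t$. This gives an explicit RUM that needs $\alpha\lfloor n/2\rfloor$ components for error $\frac{1-\alpha}{4}$, which is the optimal order in $n$.

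The upper bounds below are CKT's arguments, included in full to keep the paper self-contained. Our contribution is in the lower bounds.

Section 2 fixes notation. Sections 3 and 4 prove the two parts of the main theorem. Section 5 treats MNL mixtures, and Section 6 treats small slates and $\ell_\infty$ error. Section 7 discusses earlier work.

## 2. Preliminaries

**Distributions.** For distributions $P,P'$ on a finite set, the total variation distance is
$$|P-P'|_{\rm tv}=\frac12\sum_x|P(x)-P'(x)|=\max_A\big(P(A)-P'(A)\big).$$

We use one probabilistic tool (Hoeffding, 1963, Theorem 2). Let $Z$ be the average of $N$ independent random variables, each confined to its own interval of length $1$. Then, for $\gamma>0$,
$$\Pr\big[Z\le \mathrm E[Z]-\gamma\big]\le e^{-2\gamma^2N}.\tag{1}$$

**Permutations and RUMs.** The items are $[n]=\{1,\dots,n\}$, with $n\ge2$, and a *slate* is a non-empty set of items. A *RUM* $D$ is a distribution over rankings (permutations) of the items. The *winner* of a slate $S$ is its best-ranked item, and $D_S$ is the distribution of the winner when the ranking is drawn from $D$.

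**MNLs and MNL Mixtures.** An *MNL* with positive weights $w_1,\dots,w_n$ chooses from a slate in proportion to the weights. A *mixture* $L$ of $t$ MNLs, with weight vectors $w^{(1)},\dots,w^{(t)}$ and mixing probabilities $p_1,\dots,p_t$, has
$$L_S(i)=\sum_{j=1}^t p_j\,\frac{w^{(j)}_i}{\sum_{\ell\in S}w^{(j)}_\ell}\qquad(i\in S).$$

**Approximating RUMs.** A *table* $Q$ lists a distribution $Q_S$ on each slate $S$; it need not come from a RUM. We write $\mathrm{dist}(D,Q)=\max_S|D_S-Q_S|_{\rm tv}$.

A *$b$-bit data structure with error $\epsilon$* maps every RUM $D$ to a string of at most $b$ bits. The string determines a table $Q$ of answers, which must satisfy $\mathrm{dist}(D,Q)\le\epsilon$. We place no limit on computation. Such a data structure has fewer than $2^{b+1}$ possible tables.

## 3. A Representation by Sampling

We begin with the upper bound: a linear number of samples from a RUM approximates it on every slate.

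**Theorem 1 (CKT).** *Let $0<\epsilon,\delta<1$, and draw*
$$t=\left\lceil\frac{n\ln3+\ln\delta^{-1}}{2\epsilon^2}\right\rceil$$
*independent rankings from a RUM $D$. With probability at least $1-\delta$, the uniform distribution $\widetilde D$ on this multiset satisfies $\mathrm{dist}(D,\widetilde D)\le\epsilon$.*

*Proof.* Fix a slate $S$ and a set $A\subseteq S$. Then $\widetilde D_S(A)$ is an average of $t$ independent indicators, each with mean $D_S(A)$. By (1), the event $D_S(A)-\widetilde D_S(A)\ge\epsilon$ has probability at most $e^{-2\epsilon^2t}\le\delta3^{-n}$. A union bound over the at most $3^n$ pairs $A\subseteq S$ completes the proof. □

**Corollary 2 (CKT).** *For $0<\epsilon<1$, there is a data structure with error $\epsilon$ that uses $O(\epsilon^{-2}n^2\log n)$ bits.*

*Proof.* Take $\delta=1/2$ and store a successful sample, using $n\lceil\log_2n\rceil$ bits per ranking. □

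## 4. A Direct Lower Bound on the Representation Size

We turn to the lower bound. The hard instances are CKT's sieve RUMs, which we index by binary matrices.

**Definition 3 (Sieve RUM).** *Split $[n]$ into a set $C$ of $s$ column items and a set $R$ of $n-s$ row items. For $X\in\{0,1\}^{R\times C}$, the RUM $D^X$ picks $c\in C$ uniformly at random and ranks the items, from best to worst, as*
$$\{r\in R: X_{rc}=0\}\ \succ\ c\ \succ\ \{r\in R:X_{rc}=1\}\ \succ\ C\setminus\{c\},$$
*with any fixed order inside each block.*

A column item $c$ wins the slate $C\cup\{r\}$ exactly when $c$ is picked and $X_{rc}=1$. That is,
$$D^X_{C\cup\{r\}}(c)=X_{rc}/s.\tag{2}$$
An accurate table therefore contains an estimate of $X$, and a fixed estimate is good for very few matrices.

**Theorem 4.** *Let $0<\alpha<1$ and $1\le s<n$. If a $b$-bit data structure has error at most $\frac{1-\alpha}{4}$, even just on slates of size $s+1$, then*
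$$b>\frac{\alpha^2}{2\ln2}\,s(n-s)-1.$$

*Proof.* Let $N=s(n-s)$. Fix a table $Q$, and put $q_{rc}=s\cdot Q_{C\cup\{r\}}(c)$. If the data structure uses $Q$ for $D^X$, then by (2),
$$\frac1N\sum_{r\in R}\sum_{c\in C}|X_{rc}-q_{rc}|\ \le\ 2\max_{r\in R}\big|D^X_{C\cup\{r\}}-Q_{C\cup\{r\}}\big|_{\rm tv}\ \le\ \frac12-\frac\alpha2.\tag{3}$$

Keep $Q$ fixed and draw $X$ uniformly at random. The $N$ terms $|X_{rc}-q_{rc}|$ are independent. Each is equally likely to be $|q_{rc}|$ or $|1-q_{rc}|$, two numbers that differ by at most $1$ and have average at least $1/2$. By (1) with $\gamma=\alpha/2$, inequality (3) holds with probability at most $e^{-\alpha^2N/2}$.

So each table serves at most an $e^{-\alpha^2N/2}$ fraction of the matrices. Every matrix must be served by some table, hence $2^{b+1}>e^{\alpha^2N/2}$. □

**Corollary 5.** *For $0<\alpha<1$, every data structure with error $\frac{1-\alpha}{4}$ needs more than $\frac{\alpha^2}{7}n^2-1$ bits.*

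*Proof.* Take $s=\lfloor n/2\rfloor$. Then $s(n-s)=\lfloor n^2/4\rfloor\ge2n^2/9$, and $9\ln2<7$. □

Since $\alpha^2/7>\alpha^3/6$ for $0<\alpha\le1/2$, Corollaries 2 and 5 prove the main theorem of CKT.

*Remark.* The proof of CKT's Lemma 5 considers the event $\delta_k\le1-\alpha$, where $s\delta_k\sim\mathrm{Bin}(s,1/2)$. It evaluates the binomial tail at $s(1-\alpha)/2$, whereas the event corresponds to $s(1-\alpha)$. Halving the claimed distance between the RUMs repairs this and preserves their $\Omega(n^2)$ bound, but for error $\frac{1-\alpha}{8}$. A packing argument loses a factor of two when it passes from the distance between two RUMs to the error of a table. Theorem 4 has no such step, so it establishes their Corollary 7 as stated. We neither use nor claim their intermediate packing statement (their Theorem 6).

## 5. The Size of MNL Mixtures

Here we determine the number of MNLs needed to approximate a RUM, up to a constant factor. The upper bound comes from replacing each sampled ranking by an MNL.

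**Corollary 6 (CKT).** *For $0<\epsilon<1$, every RUM is within distance $\epsilon$ of a uniform mixture of $O(n/\epsilon^2)$ MNLs.*

*Proof.* Apply Theorem 1 with error $\eta=\epsilon/2$ and $\delta=1/2$. Replace each ranking of a successful sample by the MNL that gives weight $\eta^j$ to its $j$th best item. In any slate, this MNL chooses the ranking's winner with probability at least $1/(1+\eta+\eta^2+\cdots)=1-\eta$. The replacement therefore adds at most $\eta$ to the error. □

For the lower bound, we find a linear equation that the mixture satisfies on all slates containing the first half of the items. We then choose one such slate on which the RUM violates the equation by a wide margin.

**Theorem 7.** *Let $s=\lfloor n/2\rfloor$. Let $D$ be the RUM that picks $c\in[s]$ uniformly at random and ranks $s+c$ first, $c$ second, and the other items in any fixed order. Every mixture $L$ of $t$ MNLs satisfies*
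$$\mathrm{dist}(D,L)\ge\frac14\Big(1-\frac ts\Big).$$

*Proof.* Let $w^{(1)},\dots,w^{(t)}$ be the weight vectors of $L$. Let $y$ be a vertex of the polytope
$$\Big\{y\in[-1,1]^s:\ \sum_{c\in[s]}y_cw^{(j)}_c=0\ \text{ for all }j\in[t]\Big\},$$
which is non-empty because it contains $0$. The $t$ equations imply that
$$\sum_{c\in[s]}y_cL_S(c)=\sum_{j=1}^tp_j\,\frac{\sum_{c\in[s]}y_cw^{(j)}_c}{\sum_{\ell\in S}w^{(j)}_\ell}=0\qquad\text{for every slate }S\supseteq[s].\tag{4}$$

At most $t$ coordinates of $y$ lie strictly between $-1$ and $1$. Otherwise the $t$ equations would have a non-zero solution $z$ supported on those coordinates, and both $y\pm\eta z$ would lie in the polytope for small $\eta>0$. Hence $\sum_c|y_c|\ge s-t$. Replacing $y$ by $-y$ if necessary, the set $A=\{c:y_c>0\}$ satisfies $\sum_{c\in A}y_c\ge(s-t)/2$.

Take the slate $S=[s]\cup\{s+c:c\in[s]\setminus A\}$. For $c\in[s]$, the probability $D_S(c)$ is $1/s$ if $c\in A$, and $0$ otherwise. Using $|y_c|\le1$ and then (4),
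$$2\,|D_S-L_S|_{\rm tv}\ \ge\ \sum_{c\in[s]}y_c\big(D_S(c)-L_S(c)\big)\ =\ \frac1s\sum_{c\in A}y_c\ \ge\ \frac{s-t}{2s}.\qquad\square$$

Thus error $\frac{1-\alpha}{4}$ forces $t\ge\alpha\lfloor n/2\rfloor$. In particular, every mixture of $o(n)$ MNLs has error at least $1/4-o(1)$ on this RUM, whereas CKT's Corollary 13 applies to mixtures of $o(n/\log n)$ MNLs. Together with Corollary 6, this gives the following.

**Corollary 8.** *For each fixed $0<\epsilon<1/4$, the least $t$ such that every RUM on $[n]$ is within distance $\epsilon$ of a mixture of $t$ MNLs is $\Theta(n)$.*

## 6. The Cases of Small Slates and Single Items

The argument of Section 4 also applies when less is asked of the data structure. Suppose first that only slates of size at most $k$ matter.

**Corollary 9.** *Let $2\le k\le n$ and $0<\alpha,\epsilon<1$. On slates of size at most $k$, error $\epsilon$ can be achieved with $O(\epsilon^{-2}nk\log^2n)$ bits, and error $\frac{1-\alpha}{4}$ requires more than $\frac{\alpha^2}{9}nk-1$ bits.*

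*Proof.* There are at most $(2n)^k$ pairs $A\subseteq S$ with $1\le|S|\le k$. The proof of Theorem 1, with $\delta=1/2$, therefore needs only $O(\epsilon^{-2}k\log n)$ rankings.

For the lower bound, use Theorem 4 with $s=\lfloor k/2\rfloor$. Then $s+1\le k$ and $s(n-s)\ge\frac k3\cdot\frac n2$, and $12\ln2<9$. □

This recovers CKT's Corollary 16 and Theorem 17.

Suppose next that only the winning probabilities of single items must be accurate. This is the $\ell_\infty$ question posed by CKT and settled by Chierichetti et al. (2026). From the latter we borrow the idea of letting the slates depend on the matrices.

**Corollary 10.** *Let $0<\alpha<1$. A data structure that estimates every probability $D_S(i)$ to within $\frac{1-\alpha}{8}$ needs more than $\frac{\alpha^2}{7}n^2-1$ bits.*

*Proof.* Take $s=\lfloor n/2\rfloor$ and $N=s(n-s)$. For $r\in R$ and $I\subseteq C$, Definition 3 gives
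$$D^X_{I\cup\{r\}}(r)=1-\frac1s\sum_{c\in I}X_{rc}.$$
If $D^X$ and $D^Y$ receive the same string, it follows that $\frac1s\big|\sum_{c\in I}(X_{rc}-Y_{rc})\big|\le\frac{1-\alpha}{4}$. Apply this to the columns where $X_{rc}>Y_{rc}$ and to those where $X_{rc}<Y_{rc}$. Adding the two bounds and averaging over $r$ gives
$$\frac1N\sum_{r,c}|X_{rc}-Y_{rc}|\le\frac12-\frac\alpha2.$$
This is the bound (3) with $q=Y$. So at most an $e^{-\alpha^2N/2}$ fraction of the matrices share the string of any fixed $Y$, and we conclude as in Theorem 4 and Corollary 5. □

## 7. Related Work

The closest work is that of CKT, to whom the main theorem, the sieve RUMs, and the upper bounds above are due. Sampling was used earlier to obtain sparse choice models by Farias et al. (2010) and Chierichetti et al. (2018).

Chierichetti et al. (2026) relate RUM sketches to itemset frequency sketches. Through the lower bound of Liberty et al. (2016), which relies on random matrix theory, they obtain $\Omega(n^2/\epsilon^2)$ bits for small $\ell_\infty$ error $\epsilon>1/\sqrt n$. That dependence on $\epsilon$ is not part of CKT's theorem, and we do not reprove it. They also give the packing proof mentioned in the introduction. Liberty et al. have a further proof for constant error, based on a VC-dimension argument and error-correcting codes.

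The general principles we use are classical. Bounding the number of inputs that one description can serve is the sphere-covering argument of coding and rate–distortion theory (cf. Shannon, 1959). That an MNL preserves the ratios of winning probabilities across slates goes back to Luce (1959). The vertex argument in Theorem 7 is familiar from discrepancy theory (Beck & Fiala, 1981) and from the computation of the widths of the cube by Pietsch and Stesin (see Pinkus, 1985). We are not aware of an earlier use of it for MNL mixtures, or of an earlier linear lower bound for this approximation problem.

## 8. Conclusions

Both halves of the $\widetilde\Theta(n^2)$ bound for RUMs follow from Hoeffding's inequality and a union bound. For the upper bound the union is over queries, and for the lower bound it is over states of the data structure. The lower bound for MNL mixtures needs only a dimension count, and is tight in $n$.

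The gap between $\Omega(n^2)$ and $O(n^2\log n)$ bits remains. Our lower bounds also say nothing about errors of $1/4$ or more, and it would be interesting to know how large the error can be before $o(n^2)$ bits suffice.
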